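# Estimating the noise covariance in high-dimensional regression with arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multivariate regression with a fixed design, Gaussian noise and a known norm bound on the coefficients, and determine when the $q\times q$ noise covariance can be estimated. The design is arbitrary and $q$ may grow. For norms that are invariant under rotations of the responses, consistent estimation in relative operator norm is possible if and only if the expected value of a square-root Lasso program on pure noise diverges. An analogous criterion holds for the average error of the eigenvalues. If the norm has type 2 on single columns, we obtain the minimax operator norm rate up to a factor depending only on the type constant. For the columnwise penalty of the multivariate square-root Lasso, and covariances with eigenvalues in $[1/2,2]$, we find the threshold for consistency up to logarithmic factors in the radius and in the dimension. This threshold contains a fourth root, which comes from the covariances between responses.

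## 1 Introduction

Consider the model
$$Y=XB^0+E\,\Sigma_0^{1/2}.$$
The response $Y$ is $n\times q$, the design $X$ is a fixed $n\times p$ matrix, and $E$ has independent standard normal entries. We want to estimate the positive definite matrix $\Sigma_0$, with $B^0$ a nuisance parameter. When $X$ has rank $n$, this requires a restriction on $B^0$. We ask how strong the restriction has to be for the design at hand.

The question comes from van de Geer and Stucky (2016). They build $\chi^2$-confidence sets for a group $J$ of coefficients by regressing the columns $X_J$ on the other columns. For Gaussian rows, the noise covariance of that regression is proportional to the efficient information for the group. They introduce the multivariate square-root Lasso for this regression and propose its residual covariance as an estimator of $\Sigma_0$. For $q=1$ they prove consistency, without compatibility conditions, when $\|\beta^0\|_1/\sigma_0=o(\sqrt{n/\log p})$. They give no such result for $q>1$.

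Much of the related work concerns one response. Belloni et al. (2011) and Sun and Zhang (2012) assume restricted eigenvalue or compatibility conditions. Yu and Bien (2019) avoid these, and use the optimal value of a Lasso program as the estimator, an idea that we borrow. Minimax results are available for particular designs: see Wang et al. (2008), Verzelen and Gassiat (2018) and Kotekal (2024).

For $q>1$, Massias et al. (2020) and Molstad (2022) study the coefficients of the multivariate square-root Lasso under design conditions. Tan et al. (2024) estimate $\Sigma_0$ for Gaussian designs with $p/n$ bounded. We know of no published condition for estimating the matrix $\Sigma_0$ that is necessary and sufficient for an arbitrary design.

Section 2 treats norms that are invariant under rotations of the responses, such as the group Lasso norm and the nuclear norm. Let $\mu_k$ be the expected value of a square-root Lasso program run on $k$ columns of pure noise. Theorem 1 shows that the minimax error in operator norm lies, up to constants, between $1\wedge\mu_1^{-2}$ and $1\wedge\mu_1^{-1}$. So consistent estimation is possible exactly when $\mu_1\to\infty$. For $k\le q/32$, the number $\mu_k$ plays the same role once $k-1$ eigenvalues are discarded at each end. Theorem 2 gives the exact operator norm rate under a type 2 condition. It covers nuclear norm constraints for every design.

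Section 3 treats the penalty $\sum_j\Omega(b_j)$ of van de Geer and Stucky, where $\Omega$ is any norm on the columns $b_j$. This penalty is not rotation invariant, and the answer has a different form. Theorem 3 gives it up to logarithmic factors, for $q\ge2$ and eigenvalues of $\Sigma_0$ in $[1/2,2]$.

Our estimators use the value of the norm bound, and we make no claim of polynomial running time. Section 4 is a discussion and Section 5 contains the proofs.

### 1.1 Notation

We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm nuc}$ for the Frobenius, operator and nuclear norms. The letters $c,C$ denote positive universal constants, and $\lesssim$, $\asymp$ hide such constants. A standard Gaussian vector is denoted by $\xi$, and a standard Gaussian $n\times k$ matrix by $E_k$. The set of $q\times k$ matrices with orthonormal columns is $\mathcal V_k$.

For a symmetric matrix $S$, let $\rho_1\ge\dots\ge\rho_q$ be the eigenvalues of $\Sigma_0^{-1/2}S\Sigma_0^{-1/2}$, and put
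$$\ell_k(S,\Sigma_0):=\max\{\rho_k-1,\ 1-\rho_{q-k+1}\}.$$
Thus $\ell_1$ is the relative error in operator norm.

For a class $\mathcal P$ of pairs $(B^0,\Sigma_0)$, the *minimax error* $e_k(\mathcal P)$ is the infimum of all $e$ for which some estimator has $\ell_k\le e$ with probability at least $3/4$ throughout $\mathcal P$. Estimators may be randomized, and all selections below are taken universally measurable. The estimator $0$ shows that $e_k\le1$.

## 2 Rotation invariant norms

Let $\Psi$ be a norm on $p\times q$ matrices with $\Psi(BO)=\Psi(B)$ for all orthogonal $O$. We apply it to matrices with fewer columns by padding with zeros. Contractions are averages of orthogonal matrices, so
$$\Psi(BA)\le\Psi(B)\|A\|_{\rm op}.\tag{1}$$
For $R>0$ define
$$\mathcal P:=\{(B,\Sigma):\ \Sigma>0,\ \Psi(B\Sigma^{-1/2})\le R\}.$$
No bound on the eigenvalues of $\Sigma$ is imposed. For $q=1$ and $\Psi=\|\cdot\|_1$, the constraint is the $\ell_1$-sparsity condition $\|\beta\|_1/\sigma\le R$.

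### 2.1 The construction

For $1\le k\le q$ and $y\in\mathbb R^{n\times k}$, let
$$N_k(y):=\min_{B\in\mathbb R^{p\times k}}\Big\{\frac{\|y-XB\|_F}{\sqrt{kq}}+\frac{\Psi(B)}R\Big\},\qquad\mu_k:=\mathbb E\,N_k(E_k).$$
This is the value of a square-root Lasso with Frobenius loss. On pure noise it hardly depends on which $k$ orthonormal combinations of the responses are used.

**Lemma 1.** *There is a universal $C_0$ such that, for $t>0$, with probability at least $1-e^{-t}$,*
$$\sup_{V\in\mathcal V_k}|N_k(EV)-\mu_k|\le C_0\big(1+\sqrt{t/(kq)}\big).$$

We look for a whitening matrix under which the data have the same property.

**Definition 1.** Fix $t>0$ and put $\tau:=1+C_0(2+\sqrt{t/q})$. The estimator $\hat\Sigma$ is any $S>0$ such that
$$|N_k(YS^{-1/2}V)-\mu_k|\le\tau\qquad\text{for all }k\le q,\ V\in\mathcal V_k.\tag{2}$$
If there is none, $\hat\Sigma:=0$.

### 2.2 The main result

**Theorem 1.** *Let $X$ be any design and $\Psi$ any rotation invariant norm.*

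*(i) For $(B^0,\Sigma_0)\in\mathcal P$, with probability at least $1-e^{-t}$,*
$$\ell_k(\hat\Sigma,\Sigma_0)\le16\tau/\mu_k\qquad\text{for all }k\text{ with }\mu_k\ge2\tau.$$

*(ii) For $1\le k\le\max(1,q/32)$,*
$$c\,(1\wedge\mu_k^{-2})\le e_k(\mathcal P)\le C\,(1\wedge\mu_k^{-1}).$$

**Asymptotics.** Let $n,p,q,X,\Psi,R$ vary along any sequence. Call a loss *consistently controllable* if, for some estimator, it tends to zero in probability uniformly over $\mathcal P$.

**Corollary 1.** *For $k\le\max(1,q/32)$, the loss $\ell_k$ is consistently controllable if and only if $\mu_k\to\infty$. The average loss $q^{-1}\sum_i(1\wedge|\rho_i-1|)$ is consistently controllable if and only if $\mu_q\to\infty$.*

In particular, consistency in operator norm depends on $\Psi$ only through its restriction to single columns.

### 2.3 Exact rates

For $\lambda>0$ put
$$m_k(\lambda):=\mathbb E\min_B\{\|E_k-XB\|_F+\lambda\Psi(B)\},\qquad
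\delta_k:=\inf_{\lambda>0}\Big\{\frac{\sqrt{kq}}{m_k(\lambda)}+\Big(\frac{\lambda R}{m_k(\lambda)}\Big)^2\Big\}.$$
We have $m_k(\lambda)\le\mu_k\max(\sqrt{kq},\lambda R)$, and hence
$$1\wedge\delta_k\ge1\wedge\mu_k^{-2}.\tag{3}$$
Let $T\ge1$ be the type 2 constant of $\Psi$ on single columns. This is the smallest number such that $\mathbb E\Psi(\sum_i\epsilon_i\beta_i)\le T(\sum_i\Psi(\beta_i)^2)^{1/2}$ for all finite families $\beta_i\in\mathbb R^p$ and independent random signs $\epsilon_i$.

**Theorem 2.** *For any design and any rotation invariant norm, $e_k(\mathcal P)\ge c(1\wedge\delta_k)$ for $k\le\max(1,q/32)$. Moreover,*
$$c\,(1\wedge\delta_1)\le e_1(\mathcal P)\le CT^2(1\wedge\delta_1).$$

**Example 1 (reduced rank and ridge constraints).** Let $\Psi$ be any Schatten norm, for instance the nuclear norm. Then $T=1$. Let $\nu(\lambda):=\lambda^2\,{\rm trace}(XX^T+\lambda^2I)^{-1}$ be the residual degrees of freedom of ridge regression. The squared minimum in $m_1(\lambda)$ is within a factor 2 of $\lambda^2\xi^T(XX^T+\lambda^2I)^{-1}\xi$. So $m_1^2\asymp\nu$, and for every design
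$$e_1(\mathcal P)\asymp1\wedge\inf_{\lambda>0}\Big\{\sqrt{\frac q{\nu(\lambda)}}+\frac{\lambda^2R^2}{\nu(\lambda)}\Big\}.$$
For $X=\sqrt n\,I$ and $(q/n)^{1/4}\le R\le1$, this is of order $R^2\asymp\mu_1^{-2}$.

**Example 2 (group Lasso).** Let $\Psi(B)$ be the sum of the Euclidean norms of the rows of $B$, and let all columns of $X$ have length at most $\sqrt n$. The dual norm inequality gives $N_1(\xi)\ge\|\xi\|_2^2/\max(\sqrt q\|\xi\|_2,R\|X^T\xi\|_\infty)$. Therefore
$$e_1(\mathcal P)\lesssim1\wedge\mu_1^{-1}\lesssim1\wedge\Big(\sqrt{q/n}+R\sqrt{\log(2p)/n}\Big).\tag{4}$$
The number of responses does not enter the second term.

**Lemma 2.** *Let $n\ge C$ and $n^5\le p\le e^{\sqrt n}$. For every $q$ and $R$ there is a design as in Example 2 for which the three expressions in (4) have the same order.*

So both exponents in Theorem 1(ii) occur.

## 3 The norm of the multivariate square-root Lasso

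Let $\Omega$ be any norm on $\mathbb R^p$, with dual norm $\Omega_*$. For $R>0$ consider
$$\mathcal Q:=\Big\{(B,\Sigma):\ \sum_{j=1}^q\Omega(b_j)\le R,\ \ I/2\preceq\Sigma\preceq2I\Big\}.$$
The choice $\Omega=\|\cdot\|_1$ gives the entrywise $\ell_1$-norm. The design enters through the widths
$$w(d):=\frac1d\min_P\mathbb E\,\Omega_*(X^TP\xi),\qquad1\le d\le n,$$
where $P$ runs over the orthogonal projections of rank $d$. For $L\ge1$ define the *critical radius*
$$R_*(L):=\min_{1\le k\le q}\ \max_{Lk\le d\le n}\ \frac{\min\{(d/k)^{1/2},\,k^{1/4}\}}{w(d)}.\tag{5}$$
Here $1/0=\infty$, and an empty maximum is $0$.

### 3.1 The construction

Suppose that $R\le R_*(L)/L$. Call a vector *$k$-flat* if it has exactly $k$ non-zero entries, each equal to $\pm k^{-1/2}$. We estimate $u^T\Sigma_0v$ for each pair with $u$ $j$-flat, $v$ $k$-flat and $j\le k$.

Let $d$ attain the maximum in (5) for this $k$, and let $P$ attain $w(d)$. Identify the range of $P$ with $\mathbb R^d$. Put
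$$r:=Rw(d),\qquad t:=8k\log(eq),\qquad a:=\max\big\{1,\ L^{-1/2}\min\{(d/k)^{1/2},k^{1/4}\}\big\},$$
$$K:=\{PX\beta:\Omega(\beta)\le R\},\qquad\mathcal G:=\Big\{z:\max_{\theta\in K}\theta^Tz\le2rd\Big\}+\big\{z:\|z\|_2\le\sqrt{2t}\big\}.$$
Let $y_1:=PYu$, $y_2:=PYv$ and $y_0:=y_1+a\xi$, with $\xi$ independent of the data. Choose

- $\hat\theta_1\in K$, as a function of $y_0$, with $y_0-\hat\theta_1\in2a\mathcal G$;
- $\hat\theta_2\in K/\sqrt k$ with $y_2-\hat\theta_2\in2\mathcal G$.

Take zero if no such point exists. Set
$$\hat\sigma(u,v):=(y_1-\hat\theta_1)^T(y_2-\hat\theta_2)/d.$$
The added noise makes $\hat\theta_1$ nearly independent of the noise in $y_2$, as in the randomized response device of Tian and Taylor (2018). Finally, let $\hat\Sigma$ minimize $\max_{u,v}|u^TSv-\hat\sigma(u,v)|$ over symmetric $S$.

### 3.2 The main result

**Theorem 3.** *Let $X$ be any design, $\Omega$ any norm, and $q\ge2$.*

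*(i) If $L\ge1$ and $R\le R_*(L)/L$, then $e_1(\mathcal Q)\le C\sqrt{\log^3(eq)/L}$.*

*(ii) If $R\ge C\log^2(en)\log^{3/2}(eq)\,R_*(1)$, then $e_1(\mathcal Q)\ge c$.*

The two terms in (5) can be read as follows. Let $\mathbf e$ be the first coordinate vector, and let $v$ be $k$-flat and orthogonal to it. For $g$ of the size of the noise, the signal $g(b\mathbf e-v/b)^T$ changes the covariance between $Y\mathbf e$ and $Yv$ by a constant. Its norm is proportional to $b+\sqrt k/b$, which is smallest at $b=k^{1/4}$. By comparison, the signal $gv^T$, which changes the variance of $Yv$ by a constant, costs $\sqrt k$. Also, a signal of size $b$ in the first response reduces the information in $d$ observations to about $d/b^2$, while locating $v$ takes information of order $k$.

**Example 3 (pure error degrees of freedom).** Let $\Omega=\|\cdot\|_1$, and let $X$ consist of $\sqrt n\,I_{n-d_0}$ and $d_0\ge1$ zero rows. Then $w(d)=0$ for $d\le d_0$, and $w(n)\le\sqrt{2\log(2n)/n}$. For $d\ge2d_0$, some column has $\|PX_j\|_2^2\ge d/2$, so $w(d)\gtrsim d^{-1/2}$.

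Suppose that $2d_0\le q\le n/\log^4n$. Then the threshold for consistency in operator norm is, up to logarithmic factors,
$$R=\sqrt n\,\min\{d_0^{1/4},\sqrt{n/q}\}.$$
Yet if $d_0/\log q\to\infty$, the zero rows estimate all entries of $\Sigma_0$ uniformly, whatever $R$ is.

## 4 Discussion

The sparsity condition of van de Geer and Stucky extends to $q=o(n)$ responses with no loss in the radius, by (4). Lemma 2 shows that it is sharp for the worst design when $p$ is large. For a given design and a rotation invariant norm, the exact condition is $\mu_1\to\infty$. It can be checked by simulation, since $N_k(E_k)$ has variance at most $1/(kq)$.

Our results have three limitations. Without type 2, Theorem 1 determines the rate only up to a square. Theorem 3 locates the consistency threshold up to logarithms, and does not give the rate below it. Finally, the estimators search over many combinations of the responses. We do not know which of the bounds can be reached in time polynomial in $q$.

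## 5 Proofs

We use Gaussian concentration, Gaussian isoperimetry, the Gaussian Poincaré inequality, Bernstein's inequality and Dudley's entropy bound in their standard forms (Boucheron et al., 2013; Vershynin, 2018). We also need two further facts.

*Pisier's inequality* (Pisier, 1989, Chapter 2). Let $f$ be a function on $\mathbb R^n$ with values in a normed space of dimension at most $n$, and let $A:=\mathbb E f(\xi)\xi^T$. Then
$$(\mathbb E\|A\xi\|^2)^{1/2}\le C\log(en)\,(\mathbb E\|f(\xi)\|^2)^{1/2}.\tag{6}$$

*Fano's inequality.* If $v$ is random and ${\rm KL}(P_v,P_0)\le D$ for all $v$, then for any events $\mathcal A_v$,
$$\mathbb E_vP_v(\mathcal A_v)\cdot\log\frac1{\mathbb E_vP_0(\mathcal A_v)}\le D+\log2.\tag{7}$$

### 5.1 Proofs of the upper bounds in Section 2

**Proof of Lemma 1.** We adapt the chaining proof of Dvoretzky's theorem (Schechtman, 1989), with the Gaussian interpolation of Maurey and Pisier. The function $N_k$ is $(kq)^{-1/2}$-Lipschitz and invariant under right rotations. Gaussian smoothing preserves both properties, so in bounding increments we may assume that $N_k$ is smooth.

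The value $N_k(EV)$ depends only on the range of $V$. Take $V,V'\in\mathcal V_k$, and let $\Phi$ be the diagonal matrix of principal angles between their ranges. After changing bases, the ranges are joined by the path
$$V_s=V_0\cos(s\Phi)+W\sin(s\Phi),\qquad0\le s\le1.$$
Here the columns of $W$ that belong to non-zero angles are orthonormal and orthogonal to $V_0$, and the other columns vanish. Then $V_s^T\dot V_s=0$ and $\|\dot V_s\|_{\rm op}=\|\Phi\|_{\rm op}\le\pi\|V-V'\|_{\rm op}$.

It follows that $E\dot V_s$ is independent of $EV_s$. Given $EV_s$, the derivative $\langle\nabla N_k(EV_s),E\dot V_s\rangle$ is centered Gaussian with variance at most $\pi^2\|V-V'\|_{\rm op}^2/(kq)$. Jensen's inequality in $s$ gives, for real $x$,
$$\mathbb E\,e^{x(N_k(EV)-N_k(EV'))}\le\exp\big(\pi^2x^2\|V-V'\|_{\rm op}^2/(2kq)\big).$$
The $\varepsilon$-covering number of $\mathcal V_k$ in operator norm is at most $(3/\varepsilon)^{kq}$ for $\varepsilon\le1$. Dudley's tail bound, together with concentration at one fixed $V$, finishes the proof. ∎

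**Proof of Theorem 1(i).** The function $N_k$ is a norm with $N_k(XB)\le\Psi(B)/R$. By (1), $N_k(yD)\le N_k(y)\|D\|_{\rm op}$ for $k\times k$ matrices $D$.

Let $\tilde Y:=Y\Sigma_0^{-1/2}$. Then $|N_k(\tilde YV)-N_k(EV)|\le1$ for all $V\in\mathcal V_k$. Apply Lemma 1 with $t+k$ in place of $t$ and sum over $k$. With probability at least $1-e^{-t}$, the matrix $\Sigma_0$ satisfies (2), and then so does $\hat\Sigma$.

Let $s_1\ge\dots\ge s_q$ be the singular values of $Q:=\Sigma_0^{1/2}\hat\Sigma^{-1/2}$, so that $\rho_i=s_{q-i+1}^{-2}$. Let $V$ and $V'$ hold the top $k$ right and left singular vectors. Then $Y\hat\Sigma^{-1/2}V=\tilde YV'D$ with $D$ diagonal and $D\succeq s_kI$. Hence
$$\mu_k+\tau\ge N_k(\tilde YV'D)\ge s_kN_k(\tilde YV')\ge s_k(\mu_k-\tau).$$
In the same way, the bottom $k$ singular vectors give $\mu_k-\tau\le s_{q-k+1}(\mu_k+\tau)$. With $x:=\tau/\mu_k\le1/2$ we obtain $\ell_k\le4x/(1-x)^2\le16x$. ∎

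Taking $t=\log4$ gives the upper bound in Theorem 1(ii).

**Proof of the upper bound in Theorem 2.** We may assume that $T^2\delta_1$ is below a small universal constant. Choose $\lambda$ such that $m:=m_1(\lambda)$ satisfies $\sqrt q/m+(\lambda R/m)^2\le2\delta_1$. Let
$$N(y):=\min_\beta\{\|y-X\beta\|_2+\lambda\Psi(\beta)\},\qquad K:=\{X\beta:\Psi(\beta)\le R\}.$$

*Step 1: a statistic with second order bias.* Put $M:=\lfloor(m/(2\lambda RT))^2\rfloor$, so that $1/M\le16T^2\delta_1$. Define
$$\psi(l):=\max_{\theta_1,\dots,\theta_l\in K}\mathbb E\,N\Big(\xi+\sum_{i\le l}\epsilon_i\theta_i\Big).$$
For $l\le M$, type 2 gives $\mathbb EN(\sum_{i\le l}\epsilon_i\theta_i)\le\lambda RT\sqrt M\le m/2$. So $m\le\psi(l)\le3m/2$, and some $l<M$ has $\psi(l+1)-\psi(l)\le m/(2M)$.

Let $W$ be the random sum that attains $\psi:=\psi(l)$, and let $F(y):=\mathbb E_WN(y+W)$. This function is convex, even and 1-Lipschitz, and $F(0)\le m/2$. By convexity and symmetry, for $\theta\in K$,
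$$\psi\le\mathbb EF(\xi+\theta)=\mathbb EF(\xi+\epsilon\theta)\le\psi(l+1)\le\psi+m/(2M).$$
Let $G$ be the norm with unit ball $\{F\le\psi\}$. Convexity along rays gives
$$|G(y)-1|\le\frac{|F(y)-\psi|}{\psi-F(0)}\le\frac{2|F(y)-\psi|}m.$$

For $S>0$, call a non-zero $x\in\mathbb R^q$ *bad for $S$* if
$$\big|G(Yx)/\sqrt{x^TSx}-1\big|>\kappa:=8\sqrt q/m+1/M.$$
Note that $\kappa\le32T^2\delta_1$. The vector $Yx/\sqrt{x^T\Sigma_0x}$ has the form $\theta+\xi$ with $\theta\in K$. By concentration, each $x$ is bad for $\Sigma_0$ with probability at most $2e^{-8q}$.

*Step 2: the estimator.* Let $\tilde\Sigma$ be any $S$ that satisfies (2) with $t=\log8$ and whose bad set has $\mathcal N(0,S^{-1})$-measure at most $20^{-q}$. By Markov's inequality and the preceding proof, $\Sigma_0$ qualifies with probability at least $3/4$. On this event, (3) and the preceding proof give $\ell:=\ell_1(\tilde\Sigma,\Sigma_0)\le1/2$.

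Change coordinates so that $\Sigma_0=I$. The density of $\mathcal N(0,\frac23I)$ is at most $3^{q/2}$ times that of $\mathcal N(0,\tilde\Sigma^{-1})$. The two bad sets are cones, so together they cover a fraction at most $20^{-q}(1+3^{q/2})<5^{-q}$ of the unit sphere.

Let $v$ be a unit eigenvector of $\tilde\Sigma-I$ with eigenvalue $\pm\ell$. The cap $\{\|x-v\|_2\le1/2\}$ covers a fraction at least $5^{-q}$, so it contains an $x$ that is bad for neither matrix. Since $(x^Tv)^2\ge3/4$,
$$\ell/2\le|x^T\tilde\Sigma x-1|\le4\kappa/(1-\kappa)^2\le16\kappa.\qquad∎$$

### 5.2 Proofs of the lower bounds in Section 2

The next lemma gains a factor $\sqrt\eta$ over the obvious coupling.

**Lemma 3.** *Let $K$ be a closed symmetric convex subset of a Euclidean space, and let $\Pi$ be the projection onto $K$. Let $G\sim\mathcal N(0,\eta I)$ and $Z\sim\mathcal N(0,I)$ be independent. The laws of $\Pi(G)+Z/2$ and $G+Z/2$ have a coupling with expected distance at most*
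$$2\sqrt\eta\,\big(\mathbb E\,{\rm dist}^2(G,K)\big)^{1/2}.$$

**Proof.** By Kantorovich duality it suffices to bound $\mathbb EF(G)-\mathbb EF(\Pi(G))$, where $F(x):=\mathbb E\phi(x+Z/2)$ and $\phi$ is 1-Lipschitz. We have $\nabla^2F(x)=2\,\mathbb E\nabla\phi(x+Z/2)Z^T$. Bessel's inequality gives $\|\nabla^2F\|_F\le2$.

Let $U:=G-\Pi(G)$, which has mean zero by symmetry. For $0\le s\le1$, the vector $G_s:=G-sU$ is a 1-Lipschitz function of $G$. The Poincaré inequality therefore gives $\mathbb E\|\nabla F(G_s)-\mathbb E\nabla F(G_s)\|_2^2\le4\eta$. Now apply the Cauchy–Schwarz inequality to
$$\mathbb EF(G)-\mathbb EF(\Pi(G))=\int_0^1\mathbb E\big\langle\nabla F(G_s)-\mathbb E\nabla F(G_s),U\big\rangle\,ds.\qquad∎$$

**Proof of the lower bounds in Theorems 1 and 2.** By (3) it suffices to show $e_k\ge c(1\wedge\delta_k)$. We remove noise variance in unknown directions and replace it by signal.

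Put
$$h:=\sqrt{kq},\qquad\eta:=(1\wedge\delta_k)/1100,\qquad\lambda:=h/(R\sqrt\eta),\qquad m:=m_k(\lambda).$$
With $x:=h/(\eta m)$, the definition of $\delta_k$ gives $\delta_k\le\eta(x+x^2)$. So $x\ge32$, that is, $\eta m\le h/32$.

*Step 1: the signal.* By Markov's inequality, with probability at least $1/2$ there is a $B$ with $\|E_k-XB\|_F\le2m$ and $\Psi(\sqrt\eta B)\le2\sqrt\eta\,m/\lambda\le R/16$. The distance from $\sqrt\eta E_k$ to $\{XB:\Psi(B)\le R/16\}$ thus has a median at most $2\sqrt\eta\,m$. Its variance is at most $\eta$, so its $L^2$-norm is at most $2\sqrt\eta(m+1)$.

Let $l:=1$ if $k=1$, and $l:=8k$ otherwise. Put $G:=\sqrt\eta E_l$ and $K:=\{XB:B\in\mathbb R^{p\times l},\ \Psi(B)\le R/2\}$. Splitting $G$ into at most eight blocks gives $\mathbb E\,{\rm dist}^2(G,K)\le32\eta(m+1)^2$. The coupling of Lemma 3 therefore has expected distance at most $12\eta(m+1)\le h$.

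For a $q\times l$ matrix $A$ with $\|A\|_{\rm op}\le1$, take the random mean $\Pi(G)A^T$ and the covariance $\Sigma_A:=I-\eta AA^T$. By (1), these parameters lie in $\mathcal P$.

*Step 2: comparison with pure noise.* With independent standard Gaussian matrices $Z_1,Z_2,Z_3$, the data have the law of
$$Y=(\Pi(G)+Z_1/2)A^T+Z_2/2+Z_3\big(\tfrac34I-(\tfrac14+\eta)AA^T\big)^{1/2}.$$
Replace the first bracket by the coupled copy of $G+Z_1/2$. The result $Y_0$ is a standard Gaussian matrix, whatever $A$ is. Moreover $\mathbb E\|Y-Y_0\|_F\le h$.

Given everything except $Z_2$, the matrices $Y$ and $Y_0$ are Gaussian with covariance $I/4$. Their likelihood ratio has second moment $\exp(4\|Y-Y_0\|_F^2)$. We discard the event $\|Y-Y_0\|_F>8h$ and apply the Cauchy–Schwarz inequality. For any event $\mathcal A$ this gives
$$\mathbb P(Y\in\mathcal A)\le\tfrac18+e^{128kq}\,\mathbb P(Y_0\in\mathcal A)^{1/2}.$$

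Suppose an estimator has $\ell_k\le\varepsilon\eta$ with probability at least $3/4$ throughout $\mathcal P$. Applied to $Y_0$, it then has $\ell_k(\cdot,\Sigma_A)\le\varepsilon\eta$ with probability at least $e^{-257kq}$, for each $A$. So for any distribution of $A$ there is a fixed $S$ with
$$\mathbb P_A\big(\ell_k(S,\Sigma_A)\le\varepsilon\eta\big)\ge e^{-257kq}.\tag{8}$$
On this event, $S-\Sigma_A$ is within $\varepsilon\eta$ in operator norm of a matrix of rank at most $2k-2$. Hence, for any two points $A,A'$ of the event, $AA^T-A'A'^T$ is within $2\varepsilon$ of a matrix of rank at most $4k-4$.

*Step 3: the event in (8) is small.* Fix one of its points $A'$.

For $k=1$, take $A$ uniform on $q^{-1/2}[-1,1]^q$. Since $\|AA^T-A'A'^T\|_{\rm op}\ge\|A-A'\|_2\|A+A'\|_2/2$, the vector $A$ is within $2\sqrt\varepsilon$ of $A'$ or $-A'$. This has probability at most $2(C\sqrt\varepsilon)^q$.

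For $2\le k\le q/32$, let $A$ be $2^{-1/2}$ times the matrix that stacks $I_l$ on top of $W$. Here $W$ is uniform on the operator norm unit ball of $(q-l)\times l$ matrices. The lower left block of $AA^T$ is $W/2$. So $W-W'$ is within $4\varepsilon$ of its best approximation of rank $4k$.

That approximation is a product of two matrices of norm at most 2, with $4kq$ entries in total. Covering the factors shows that $W$ lies in one of $(C/\varepsilon)^{4kq}$ balls of radius $C\varepsilon$. For small $\varepsilon$, each ball has probability at most $(C\varepsilon)^{8k(q-8k)}\le(C\varepsilon)^{6kq}$. The total is at most $(C'\varepsilon)^{2kq}$.

In both cases (8) fails for a small universal $\varepsilon$. ∎

**Proof of Corollary 1.** The first statement follows from Theorem 1, with $t=\mu_k$ in part (i).

The sequence $\mu_k$ is non-decreasing. To see this, restrict a minimizer for $l\ge k$ columns to a uniformly chosen set of $k$ columns, and use (1) and Jensen's inequality. Splitting $q$ columns into blocks then gives $\mu_k\le\mu_q\le\lceil q/k\rceil\mu_k$.

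If $\mu_q\to\infty$, take $k=\lceil q/\sqrt{\mu_q}\rceil$. Then $\mu_k\to\infty$, and the average loss is at most $\ell_k+2(k-1)/q$, which tends to zero.

Conversely, for $k=\max(1,\lfloor q/32\rfloor)$ the average loss is at least $(1\wedge\ell_k)/64$. If it is consistently controllable, then $\mu_q\ge\mu_k\to\infty$. ∎

**Proof of Lemma 2.** Theorem 2 gives $e_1\gtrsim1\wedge\sqrt{q/n}$. For the second term of (4) we use a sparse prior on a random design, as Verzelen and Gassiat (2018) do.

Put $s:=\sqrt{\log p/n}$ and $J:=\lfloor(R\wedge s^{-1})/s\rfloor\le n$. If $J=0$, then $Rs\le n^{-1/2}$ and we are done. Otherwise, draw the columns of $X$ independently from $\mathcal N(0,I/4)$, and form $J$ disjoint blocks of $M:=\lfloor p/n\rfloor$ columns. Let $\theta_i$ be $s$ times a uniformly chosen column of block $i$.

A Gaussian integral shows that the $\chi^2$-divergence of the law of $\theta_i+\xi$ from $\mathcal N(0,(1+s^2/4)I)$ has expectation over $X$ at most $(1+s^2/4)^n/M\le p^{1/4}/M$. Replace the $\theta_i$ by Gaussian vectors one at a time. The expected total variation distance between $\sum_i\theta_i+\xi$ and $\mathcal N(0,(1+Js^2/4)I)$ is then at most $n^{-3/8}$.

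Hence some design has all columns of length at most $\sqrt n$ and distance below $1/2$. Use these two hypotheses for the first response, and independent standard noise for the others. Both lie in $\mathcal P$, so $e_1\gtrsim Js^2\gtrsim1\wedge Rs$. ∎

### 5.3 Proof of the main result in Section 3

**Proof of Theorem 3(i).** We may assume $L\ge\log(eq)$. Fix a pair $(u,v)$, and put $\gamma:=t/d$ and $\sigma:=u^T\Sigma_0v$. Write $y_i=\theta_i+\varepsilon_i$ for $i=1,2$, where $\theta_1\in K$ and $\theta_2\in K/\sqrt k$. Let $\varepsilon_0:=y_0-\theta_1$. Its entries have variance $\omega^2\in[a^2,4a^2]$.

By Markov's inequality and isoperimetry, $\mathcal G$ has standard Gaussian measure at least $1-e^{-t}$. So with probability at least $1-3e^{-t}$, we have $\varepsilon_0\in2a\mathcal G$ and $\varepsilon_1,\varepsilon_2\in2\mathcal G$. On this event the errors $\Delta_i:=\theta_i-\hat\theta_i$ satisfy
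$$\Delta_1\in2K\cap4a\mathcal G,\qquad\Delta_2\in(2/\sqrt k)K\cap4\mathcal G.$$
For $z\in\mathcal G$ and $\Delta\in sK$,
$$|z^T\Delta|\le2srd+\sqrt{2t}\,\|\Delta\|_2.\tag{9}$$
Taking $z$ proportional to $\Delta_i$ gives
$$\|\Delta_1\|_2^2/d\lesssim ar+a^2\gamma,\qquad\|\Delta_2\|_2^2/d\lesssim r/\sqrt k+\gamma.$$

Now expand
$$d\,\hat\sigma(u,v)=\varepsilon_1^T\varepsilon_2+(\varepsilon_1+\Delta_1)^T\Delta_2+\Delta_1^T\varepsilon_2.$$

- With probability at least $1-2e^{-t}$, Bernstein's inequality gives $|\varepsilon_1^T\varepsilon_2/d-\sigma|\lesssim\sqrt\gamma+\gamma$.
- Since $\varepsilon_1+\Delta_1\in6a\mathcal G$, inequality (9) gives $|(\varepsilon_1+\Delta_1)^T\Delta_2|/d\lesssim a(r/\sqrt k+\gamma)$.
- Write $\varepsilon_2=(\sigma/\omega^2)\varepsilon_0+\zeta$, where $\zeta$ is Gaussian and independent of $\varepsilon_0$, hence of $\Delta_1$. By (9), $|\Delta_1^T\varepsilon_0|/d\lesssim ar+a^2\gamma$. Also $|\Delta_1^T\zeta|\le2\sqrt t\|\Delta_1\|_2$ with probability at least $1-2e^{-t}$. Together these give $|\Delta_1^T\varepsilon_2|/d\lesssim r/a+a^2\gamma$.

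So with probability at least $1-7e^{-t}$,
$$|\hat\sigma(u,v)-\sigma|\lesssim\sqrt\gamma+r/a+ar/\sqrt k+a^2\gamma.$$
By assumption, $d\ge Lk$ and $r\le\min\{(d/k)^{1/2},k^{1/4}\}/L$. Hence
$$r/a\le L^{-1/2},\qquad ar/\sqrt k\le1/L,\qquad\gamma\le a^2\gamma\le8\log(eq)/L.$$
The error is thus at most $C\sqrt{\log(eq)/L}$. There are at most $2(2q)^{2k}$ pairs for each $k$, so this bound holds for all pairs with probability at least $3/4$.

It remains to pass from flat vectors to the operator norm, a standard step (compare Bilu and Linial, 2006). Let $x$ be a unit vector with ordered absolute entries $x_1^*\ge\dots\ge x_q^*$, and put $x_{q+1}^*=0$. Then $x=\sum_j(x_j^*-x_{j+1}^*)\sqrt j\,f_j$ with $j$-flat vectors $f_j$. The coefficients are non-negative, and their sum is
$$\sum_jx_j^*(\sqrt j-\sqrt{j-1})\le\sqrt{\log(eq)}.$$
Therefore $\|\hat\Sigma-\Sigma_0\|_{\rm op}\lesssim\log(eq)\sqrt{\log(eq)/L}$, and $\ell_1$ is at most twice this. ∎

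For the lower bound, put $K:=\{X\beta:\Omega(\beta)\le R\}$. Let $\|\cdot\|_K$ be the norm on the range of $X$ with unit ball $K$. We first turn lower bounds on the widths into Gaussian signals, using the duality of Figiel and Tomczak-Jaegermann (1979).

**Lemma 4.** *Let $d\ge1$ be an integer, and suppose that $Rw(i)\ge s>0$ for all $d<i\le n$. Then there is an $n\times n$ matrix $A$, with range in that of $X$, such that*
$$\mathbb E\|A\xi\|_K\le C\log^2(en)/s,\qquad\|I-A\|_{\rm op}\le1,\qquad\|I-A\|_{\rm nuc}\le d.$$

**Proof.** For $d\ge n$ take $A=0$. Otherwise consider all sums $A+H$, where $A$ satisfies the first bound, $\|H\|_{\rm op}\le1$ and $\|H\|_{\rm nuc}\le d$. They form a compact convex set. To show that it contains $I$, it suffices to show that its support function at any matrix $\Lambda$ is at least ${\rm trace}\,\Lambda$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the singular values of $\Lambda$, and put $g:=\mathbb E\max_{\theta\in K}\theta^T\Lambda\xi$. We have $\Lambda\Lambda^T\succeq\lambda_i^2P_i$ for a projection $P_i$ of rank $i$. Jensen's inequality gives $g\ge\lambda_i\,i\,Rw(i)$. Hence
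$${\rm trace}\,\Lambda\le\sum_{i\le d}\lambda_i+g\log(en)/s.$$
The first term is the maximum of $\langle H,\Lambda\rangle$.

For the second term, let $f(\xi)\in K$ attain the maximum in $g$, and put $A_0:=\mathbb Ef(\xi)\xi^T$. Then $\langle A_0,\Lambda\rangle=g$, and $\mathbb E\|A_0\xi\|_K\le C\log(en)$ by (6). Take $A=A_0\log(en)/s$. ∎

**Proof of Theorem 3(ii).** Put $L:=C_1\log^2(en)\log^{3/2}(eq)$, with $C_1$ the constant in the statement. By assumption there is a $k\le q$ such that
$$Rw(d)\ge L\min\{(d/k)^{1/2},k^{1/4}\}\qquad\text{for all }k\le d\le n.$$
Let $J:=\lceil\frac12\log_2k\rceil$ and $d_j:=2^jk$ for $0\le j\le J$. Lemma 4 gives matrices $A_j$ with
$$\mathbb E\|A_j\xi\|_K\lesssim2^{-j/2}\log^2(en)/L,\qquad\|I-A_j\|_{\rm op}\le1,\qquad\|I-A_j\|_{\rm nuc}\le d_j.$$

*Step 1: the hypotheses.* Let $g_j:=A_j\xi_j$ with independent $\xi_j$. Put $\alpha_j:=\sqrt{(J+1)2^j}$ and $b:=\alpha_J$. Let $k':=\min(k,q-1)\ge k/2$, and let $v$ be uniform on the unit ball of the coordinates $2,\dots,k'+1$. Take the mean and covariance
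$$\Theta:=\Big(\sum_{j\le J}\alpha_jg_j\Big)\mathbf e^T-\frac{g_Jv^T}{8b},\qquad\Sigma_v:=I+\frac{\mathbf ev^T+v\mathbf e^T}8-\frac{vv^T}{64b^2}.$$
The eigenvalues of $\Sigma_v$ lie in $[1/2,2]$. Since $\|v\|_1\le\sqrt k\le2^J$, the sum of the $K$-norms of the columns of $\Theta$ has expectation at most $C(J+1)^{3/2}\log^2(en)/L$. This is at most $1/4$ when $C_1$ is large. So for each $v$, the parameters lie in $\mathcal Q$ with probability at least $3/4$.

*Step 2: the divergence.* Put $S:=\sum_j\alpha_j^2A_jA_j^T$ and $F:=I-A_JA_J^T$. Given $v$, the stacked columns of $Y$ have a centered Gaussian law $P_v$ with covariance
$$I+\mathbf e\mathbf e^T\otimes S+(\Sigma_v-I)\otimes F.$$
We have $\|F\|_{\rm op}\le3$ and $\|F\|_F^2\le9d_J$. After whitening by the covariance of $P_0$, the last term has operator norm below $1/2$. The divergence is then bounded by its squared Frobenius norm:
$${\rm KL}(P_v,P_0)\lesssim{\rm trace}\big(F^2(I+S)^{-1}\big)+\|F\|_F^2/b^4.$$
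The second term is at most $9k$.

Let $s_1\le\dots\le s_n$ be the eigenvalues of $S$, with orthonormal eigenvectors $z_i$. At most $2d_j$ singular values of $A_j$ are below $1/2$. So $s_i\ge\alpha_j^2/4$ for $i>2d_j$. Splitting the sum at the points $2d_j$ gives
$${\rm trace}\big(F^2(I+S)^{-1}\big)=\sum_i\frac{\|Fz_i\|_2^2}{1+s_i}\le18k+\sum_{j<J}\frac{72d_j}{\alpha_j^2}+\frac{36d_J}{\alpha_J^2}\le126k.$$
Thus ${\rm KL}(P_v,P_0)\le Ck$.

*Step 3: conclusion.* Suppose an estimator has $\ell_1\le\varepsilon$ with probability at least $3/4$ throughout $\mathcal Q$. Then $\mathcal A_v:=\{\ell_1(\hat\Sigma,\Sigma_v)\le\varepsilon\}$ has $P_v(\mathcal A_v)\ge1/2$. On $\mathcal A_v$, the first column of $\hat\Sigma$ determines $v$ up to distance $16\varepsilon$. So $\mathbb E_vP_0(\mathcal A_v)\le(16\varepsilon)^{k'}$. Inequality (7) gives
$$\tfrac12k'\log\frac1{16\varepsilon}\le Ck+\log2,$$
and hence $\varepsilon\ge c$. ∎
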